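# An All-Linear Programming Relaxation Hierarchy for Optimizing over the Efficient Set, with Level *k* as Tight as Any *k* Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Problem (P) is to maximize a linear function over the efficient set of a multiple objective linear program with a bounded feasible region in $R^n$. Benson's relaxation algorithm for (P) adds one cut per iteration. It can require exponentially many iterations, each of which solves a nonconvex program. We replace the cuts by a hierarchy of linear programming tests whose $k$th bound is at least as tight as Benson's bound for every set of $k$ cuts. For rational data, this gives an algorithm that finds an exact optimal extreme point in at most $n+1$ iterations, each consisting of finitely many linear programs. Suppose, as Benson does, that the efficiency requirement lowers the optimal value. Then the algorithm needs at most $\kappa$ iterations and $L^{O(\kappa)}$ time, where $\kappa$ is the least number of cuts making his relaxation exact and $L$ is the input length. This is polynomial for each fixed $\kappa$, with any number of variables and criteria, although deciding whether $\kappa\le4$ is NP-hard. Under the Exponential Time Hypothesis, the exponent cannot be reduced to $o(\kappa)$.

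**Key words.** Efficient set, multiple objective linear programming, global optimization, relaxation hierarchies, barycentric coordinates.

## 1. Introduction

Let $X=\{x\in R^n\mid Ax\le b\}$ be nonempty and bounded, where $A$ has $m$ rows, and let $C$ be a matrix with rows $c_1,\dots,c_p\in R^n$, $p\ge2$. Consider the multiple objective linear program of maximizing $Cx$ over $X$. Vector inequalities are componentwise, and $e$ denotes a vector of ones.

DEFINITION 1.1. A point $z\in X$ *dominates* $x\in X$ if $Cz\ge Cx$ and $Cz\ne Cx$. The undominated points of $X$ form the *efficient set* $X_E$.

Given $d\in R^n$, we study the problem

$$\theta=\max\langle d,x\rangle,\quad\text{subject to }x\in X_E.\tag{P}$$

Since $X_E$ is a union of faces of $X$, some extreme point of $X$ is optimal. We call (P) *essential* if $\theta<\max_{x\in X}\langle d,x\rangle$. This is the standing assumption of Benson [2].

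Fix an integer $M>p$ so large that each efficient point maximizes $\lambda^TCx$ over $X$ for some $\lambda\ge e$ with $\langle e,\lambda\rangle<M$. Such an $M$ exists [14]. For integer data, Cramer's rule applied to the optimality conditions gives one of polynomial bit length. Put $\Lambda=\{\lambda\ge e\mid\langle e,\lambda\rangle\le M\}$. Any finite nonempty set $S\subseteq X$, whose elements we call *cuts*, gives the upper bound

$$\theta(S)=\max\{\langle d,x\rangle\mid x\in X,\ \lambda\in\Lambda,\ \lambda^TCx\ge\lambda^TCs\ \text{ for all }s\in S\}\ge\theta.\tag{1}$$

DEFINITION 1.2. The set $S$ is *exact* if $\theta(S)=\theta$. Let $\kappa$ be the least cardinality of an exact set, and let $\rho$ be the least value of $1+\dim\operatorname{aff}S$ over all exact sets $S$.

The efficient extreme points form an exact set. If there are $q$ of them, then $\rho\le\kappa\le q$.

Benson's algorithm [2], which builds on Blankenship and Falk [4], solves (1) with one cut, then with two, and so on. His main theorem states that it reaches an optimal solution of (P) in finitely many iterations, and the proof bounds their number by $q$. The final set of cuts is exact, so every run takes at least $\kappa$ iterations. Each nonconvex problem (1) is solved by a branch and bound procedure that is not guaranteed to be finite.

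Later finite methods search the extreme points [3, 8] or the faces [15] of $X$. Others work in the outcome space [13], and Yamamoto [20] gives a survey. Problem (P) is NP-hard [12]. For fixed $p$, the nondominated extreme outcomes can be listed in time polynomial in their number and in the input length [5], but that number can be exponential. We know of no earlier algorithm for (P) shown to be polynomial for each fixed $\kappa$ when $n$ and $p$ are unrestricted.

This paper gives such an algorithm for essential problems with rational data. It stops within $\rho\le\min\{\kappa,n+1\}$ iterations, so it never takes more iterations than Benson's algorithm would with the best possible cuts. Iteration $k$ solves finitely many linear programs and takes time $L^{O(k)}$. The algorithm does not look for the best cuts, which are NP-hard to find. It looks for a polynomial identity, and we prove that this identity exists whenever good cuts do.

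Several ingredients are borrowed. Certificates built from products of constraints go back to Handelman [10] and to Sherali and Adams [17]. Lemma 2.2 is a conic form of Warren's identity for barycentric coordinates [19]. Tawarmalani [18] has used rational barycentric coordinates of a given polytope to obtain finite hierarchies for disjoint bilinear programs. The affine maps in Theorem 2.2 are the decision rules of adjustable robust optimization [1]. Our contribution is to apply Warren's identity to a cone that the algorithm never knows, so that one test competes with all choices of cuts at once, and then to recover an optimal point at the same level.

Section 2 states the algorithm and proves the iteration bounds. Section 3 reduces each step to linear programming and treats the running time. Section 4 gives an example, Section 5 concludes, and the Appendix proves the two hardness results.

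## 2. The Relaxation Algorithm

Let $\bar C$ be the matrix with rows $\bar c_i=(M-p)c_i+\sum_jc_j$. Then $\mu^T\bar C=\lambda^TC$ for

$$\lambda=(M-p)\mu+\langle e,\mu\rangle e,\qquad\text{that is,}\qquad \mu=\frac{\lambda-\langle e,\lambda\rangle e/M}{M-p}.$$

If $\mu>0$, then $\lambda>0$. If $\lambda\ge e$ and $\langle e,\lambda\rangle<M$, then $\mu>0$. After scaling $\mu$, it follows that $x\in X_E$ if and only if $x$ maximizes $\mu^T\bar Cx$ over $X$ for some $\mu\ge e$.

For $I\subseteq\{1,\dots,m\}$, let $e_I\in R^m$ be the indicator vector of $I$. Define $X_E(I)$ to be the set of $x\in X$ for which there are $\mu\ge e$ and $y\ge e_I$ with

$$A^Ty=\bar C^T\mu,\qquad\langle y,b-Ax\rangle=0.\tag{2}$$

Linear programming duality gives $X_E(I)\subseteq X_E(\emptyset)=X_E$. Nonempty sets $I$ are needed only to recover an optimal point.

To make (2) homogeneous, let $N=1+p+m$ and $\xi=(\xi_0,\nu,u)\in R\times R^p\times R^m=R^N$. For a given $I$ and $\gamma>0$, define an $n\times N$ matrix $H$ and a function $f_\gamma$ by

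$$H\xi=A^T(\xi_0e_I+u)-\bar C^T(\xi_0e+\nu),\qquad f_\gamma(x,\xi)=\langle\xi_0e_I+u,\,b-Ax\rangle-\gamma\xi_0.$$

Below, a *form* is a homogeneous polynomial.

DEFINITION 2.1. Let $k\ge1$. A polytope $K=\{x\mid Dx\le h\}\subseteq X$ is *$k$-refutable for $I$* if it is empty or if, for some $\gamma>0$, there is a polynomial identity

$$V(\xi)f_\gamma(x,\xi)=R_0(\xi)+\sum_iR_i(\xi)(h-Dx)_i+\sum_{j=1}^nQ_j(x,\xi)(H\xi)_j\tag{3}$$

in which

(i) $V$ is a form of degree $k-1$ with nonnegative coefficients summing to one;

(ii) $R_0$ and the $R_i$ are forms of degree $k$ with nonnegative coefficients;

(iii) each $Q_j$ is affine in $x$ and is a form of degree $k-1$ in $\xi$.

For fixed $\gamma$, these conditions are linear in the unknown coefficients. Multiplying (3) by $\xi_0$ shows that a $k$-refutable polytope is $(k+1)$-refutable. By Farkas' lemma, every polytope contained in a $k$-refutable polytope is $k$-refutable.

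The algorithm applies this test to the polytopes

$$K(t,J)=\{x\in F_J\mid\langle d,x\rangle\ge t\},\qquad\text{where }F_J=\{x\in X\mid(Ax)_j=b_j\text{ for all }j\in J\}.$$

In the algorithm, in Theorem 2.4 and in Section 3, the data are assumed to be rational and scaled to integers. The other results of this section hold for real data. Let $L$ be the binary encoding length of $(A,b,C,d,M)$, and put $\Delta=2^L$. By Cramer's rule, the value of $\langle d,x\rangle$ at an extreme point of $X$ is a fraction in $[-\Delta,\Delta]$ with denominator at most $\Delta$. In particular, this is true of $\theta$.

**RELAXATION ALGORITHM**

*Initialization Step.* Compute an extreme point $x^0$ of $X$ maximizing $e^T\bar Cx$. Set $k=1$.

*Iteration $k$, $k\ge1$.*

*Step k.1.* By bisection, find the least multiple $t_k$ of $\Delta^{-2}$ in $[-\Delta,\Delta+1]$ such that $K(t_k,\emptyset)$ is $k$-refutable for $\emptyset$. Let $\mathrm{UB}_k$ be the largest fraction with denominator at most $\Delta$ that is smaller than $t_k$.

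*Step k.2.* If $\langle d,x^0\rangle=\mathrm{UB}_k$, STOP and return $x^0$.

*Step k.3.* For each $I\subseteq\{1,\dots,m\}$ with $|I|\le k-1$, do the following.

(a) Set $J=\emptyset$. For $j=1,\dots,m$ in turn, add $j$ to $J$ if $K(\mathrm{UB}_k,J\cup\{j\})$ is not $k$-refutable for $I$.

(b) Compute an extreme point $x^I$ of $F_J$ maximizing $\langle d,x\rangle$. If $x^I\in X_E$ and $\langle d,x^I\rangle=\mathrm{UB}_k$, STOP and return $x^I$.

*Step k.4.* Go to Iteration $k+1$.

REMARK 2.1. The bisection is valid because $K(t,\emptyset)$ shrinks as $t$ grows and is empty for $t=\Delta+1$. The face $F_J$ in Step $k.3$ is nonempty because empty polytopes are refutable.

We first show that the test never discards a point of $X_E(I)$.

THEOREM 2.1. *If $K$ is $k$-refutable for $I$, then $K\cap X_E(I)=\emptyset$.*

*Proof.* Suppose that $x\in K\cap X_E(I)$. With $\mu,y$ as in (2), put $\xi=(1,\mu-e,y-e_I)$. Then $\xi\ge0$, $H\xi=0$ and $f_\gamma(x,\xi)=-\gamma$.

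Since $X$ is nonempty and bounded, every vector in $R^n$ equals $A^Tu$ for some $u\ge0$. Applying this after subtracting $A^Te$, we may even require $u\ge e$. Hence $H\xi^\circ=0$ for some $\xi^\circ>0$.

Evaluate (3) at $(x,\xi+\varepsilon\xi^\circ)$ with $\varepsilon>0$. There $V$ is positive and the right side is nonnegative, so $f_\gamma(x,\xi+\varepsilon\xi^\circ)\ge0$. Letting $\varepsilon\to0$ gives $-\gamma\ge0$, a contradiction. □

Two lemmas prepare the converse direction. The first expresses (1) in terms of domination.

LEMMA 2.1. *Let $S\subseteq X$ be finite and nonempty, and let $x\in X$.*

(1) *If $\langle d,x\rangle>\theta(S)$, then $\bar Cz>\bar Cx$ for some $z\in\operatorname{conv}S$.*

(2) *If (P) is essential, $S$ is exact and $\langle d,x\rangle\ge\theta$, then $\bar Cz\ge\bar Cx$ for some $z\in\operatorname{conv}S$.*

*Proof.* (1) Each $\mu\ge0$ with $\langle e,\mu\rangle=1$ corresponds to a vector $\lambda\in\Lambda$. The pair $(x,\lambda)$ is infeasible in problem (1), so $\max_{s\in S}\mu^T\bar C(s-x)>0$. The minimax theorem now gives $z$.

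(2) Let $x^d$ maximize $\langle d,\cdot\rangle$ over $X$. Part (1) applies to $(1-\varepsilon)x+\varepsilon x^d$ for $0<\varepsilon\le1$. Let $\varepsilon\to0$ and use the compactness of $\operatorname{conv}S$. □

The second lemma is essentially Warren's [19]. We prove the version we need by pairing simplex pivots.

LEMMA 2.2. *Let $G$ be an $r\times N$ matrix of rank $r$. There are a form $V$ of degree $r$ with nonnegative coefficients summing to one, finitely many monomials $w_l$ of degree $r+1$, and vectors $\zeta^l\ge0$ in $\ker G$, such that*

$$V(\xi)\,\xi=\sum_lw_l(\xi)\,\zeta^l\qquad\text{for all }\xi\in\ker G.\tag{4}$$

*Proof.* If $r=0$, take $V=1$ and expand $\xi$ in the unit vectors. Let $r\ge1$. The image of the positive orthant under $G$ is open, so it contains a vector $g$ outside the span of every $r-1$ columns of $G$. The system $G\eta=g$, $\eta\ge0$ then has a feasible basis, and all its basic solutions are nondegenerate.

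For a feasible basis $B$ and $j\notin B$, let $\zeta^{B,j}$ be the vector in $\ker G$ that is supported on $B\cup\{j\}$ and has $j$th entry one. Every $\xi\in\ker G$ equals $\sum_{j\notin B}\xi_j\zeta^{B,j}$. Write $\xi^B=\prod_{i\in B}\xi_i$, and put $\tilde V(\xi)=\sum_B|\det G_B|\,\xi^B$, the sum being over feasible bases. For $\xi\in\ker G$ we obtain

$$\tilde V(\xi)\,\xi=\sum_B\sum_{j\notin B}|\det G_B|\;\xi^{B\cup\{j\}}\,\zeta^{B,j}.\tag{5}$$

Suppose that $\zeta^{B,j}$ has a negative entry. By nondegeneracy, the ratio test for the entering index $j$ selects a unique leaving index $i$, with $a=\zeta^{B,j}_i<0$. It produces the feasible basis $B'=(B\cup\{j\})\setminus\{i\}$. Entering $i$ into $B'$ reverses this pivot, so the terms of (5) whose vector has a negative entry are matched in pairs $(B,j)$, $(B',i)$. For each pair,

$$B'\cup\{i\}=B\cup\{j\},\qquad\zeta^{B',i}=\zeta^{B,j}/a,\qquad|\det G_{B'}|=|a|\,|\det G_B|.$$

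The two terms therefore cancel. Every remaining term has $\zeta^{B,j}\ge0$. Divide by the sum of the coefficients of $\tilde V$, and absorb the positive constants into the vectors. □

The next theorem is the central step. Its hypothesis involves a map $\Phi$ and a subspace $W$, neither of which appears in the test.

THEOREM 2.2. *Let $K\subseteq X$ be a polytope, let $\Phi:R^n\to R^n$ be affine, and let $W\subseteq R^n$ be a linear subspace with $\dim W\le k-1$. Suppose that for each $x\in K$ there is a point $z\in X\cap(\Phi(x)+W)$ with*

$$\bar Cz\ge\bar Cx\qquad\text{and}\qquad\psi(x,z):=e^T\bar C(z-x)+\langle e_I,b-Az\rangle>0.\tag{6}$$

*Then $K$ is $k$-refutable for $I$.*

*Proof.* We may assume that $K=\{x\mid Dx\le h\}$ is nonempty. Choose a point $z$ for each vertex of $K$, and let $\gamma>0$ be the least of the resulting values of $\psi$. Since $\Phi$ and $\psi$ are affine, convex combinations give, for every $x\in K$, a point $z\in X\cap(\Phi(x)+W)$ with $\bar Cz\ge\bar Cx$ and $\psi(x,z)\ge\gamma$. For this $z$ and every $\xi\ge0$, direct expansion gives

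$$f_\gamma(x,\xi)+\langle H\xi,x-z\rangle=\xi_0(\psi(x,z)-\gamma)+\nu^T\bar C(z-x)+\langle u,b-Az\rangle\ge0.\tag{7}$$

Write the subspace $\{\xi\mid H\xi\perp W\}$ as $\ker G$, where $G$ has $r\le k-1$ independent rows. Note that $\ker H\subseteq\ker G$. Define

$$\varphi(x,\xi)=f_\gamma(x,\xi)+\langle H\xi,x-\Phi(x)\rangle.$$

This function is affine in $x$ and linear in $\xi$. Since $z-\Phi(x)\in W$, inequality (7) shows that $\varphi(x,\zeta)\ge0$ whenever $x\in K$, $\zeta\ge0$ and $G\zeta=0$.

Apply Lemma 2.2 to $G$. By linearity of $\varphi$ in its second argument,

$$V(\xi)\varphi(x,\xi)=\sum_lw_l(\xi)\varphi(x,\zeta^l)\qquad(x\in R^n,\ \xi\in\ker G).$$

Each affine function $\varphi(\cdot,\zeta^l)$ is nonnegative on $K$. By Farkas' lemma, it is a nonnegative combination of $1$ and the functions $(h-Dx)_i$. The right side thus equals $R_0(\xi)+\sum_iR_i(\xi)(h-Dx)_i$, for forms $R_0,R_i$ of degree $r+1$ with nonnegative coefficients.

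On $R^n\times\ker H$ we have $\varphi=f_\gamma$. Hence the polynomial $Vf_\gamma-R_0-\sum_iR_i\,(h-Dx)_i$ vanishes there. Its coefficients of $1,x_1,\dots,x_n$ are forms of degree $r+1$ in $\xi$ that vanish on $\ker H$. Any such form is a combination of the linear forms $(H\xi)_j$ with multipliers of degree $r$. To see this, extend a maximal independent family of the $(H\xi)_j$ to a coordinate system.

We have obtained (3) with $r+1$ in place of $k$. Since $r+1\le k$, the theorem follows. □

Define the bound of level $k$ by

$$\theta_k=\inf\{t\mid K(t,\emptyset)\text{ is }k\text{-refutable for }\emptyset\}.$$

THEOREM 2.3. *For every $k\ge1$, $\theta\le\theta_{k+1}\le\theta_k$. Moreover, $\theta_k\le\theta(S)$ for every finite nonempty $S\subseteq X$ with $\dim\operatorname{aff}S\le k-1$, and in particular for every set of $k$ cuts.*

*Proof.* The first assertion follows from Theorem 2.1 and the monotonicity of refutability in $k$. For the second, fix $s^0\in S$, and take $\Phi\equiv s^0$ and $W=\operatorname{aff}S-s^0$. By Lemma 2.1(1), Theorem 2.2 applies to $K(t,\emptyset)$, with $I=\emptyset$, for every $t>\theta(S)$. □

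An exact bound does not by itself locate an optimal solution, since problem (1) can have inefficient optimal points even when $S$ is exact. The sets $I$ in Step $k.3$ deal with this, as the proof of our main theorem shows.

THEOREM 2.4. *Let the data be integers.*

(1) *Any point returned by the algorithm is an extreme point of $X$ and is optimal for (P).*

(2) *If (P) is essential, the algorithm stops by Iteration $\rho$, and hence by Iteration $\kappa$.*

(3) *Let $\Phi$ be affine and let $W$ be a linear subspace. Suppose that every $x\in X\setminus X_E$ with $\langle d,x\rangle\ge\theta$ is dominated by a point of $X\cap(\Phi(x)+W)$. Then the algorithm stops by Iteration $1+\dim W$. In particular, it always stops by Iteration $n+1$.*

*Proof.* (1) Theorem 2.1 gives $\theta<t_k$, so $\theta\le\mathrm{UB}_k$. A returned point is an efficient extreme point with value $\mathrm{UB}_k$, and is therefore optimal.

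For the other two parts, we first show that the algorithm stops by Iteration $k$ if both of the following hold.

(A) $\theta_k=\theta$.

(B) There is a set $I$ with $|I|\le k-1$ such that $K(\theta,\emptyset)$ meets $X_E(I)$, and every $K(\theta,J)$ disjoint from $X_E(I)$ is $k$-refutable for $I$.

By (A), $\theta\le\mathrm{UB}_k<t_k\le\theta+\Delta^{-2}$. Distinct fractions with denominators at most $\Delta$ differ by at least $\Delta^{-2}$, so $\mathrm{UB}_k=\theta$.

Consider Step $k.3$ for the set $I$ in (B). By (B), the polytope $K(\theta,J)$ meets $X_E(I)$ initially and after each addition to $J$. For the final $J$, choose $\hat x\in K(\theta,J)\cap X_E(I)$. If $j\notin J$, then $K(\theta,J'\cup\{j\})$ was found refutable for some $J'\subseteq J$. By Theorem 2.1, constraint $j$ is slack at $\hat x$. Hence the vector $y$ that satisfies (2) with $\hat x$ vanishes outside $J$, and the same $\mu,y$ satisfy (2) with every point of $F_J$. Thus $x^I$ is efficient and $\langle d,x^I\rangle\ge\langle d,\hat x\rangle\ge\theta$. Its value is therefore $\theta=\mathrm{UB}_k$, and the algorithm stops.

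(2) Let $k=\rho$, and let $S$ be exact with $\dim\operatorname{aff}S=k-1$. Theorem 2.3 gives (A).

To prove (B), let $x^*$ be optimal for (P), with multipliers $\mu^*\ge e$ and $y^*\ge0$ satisfying (2). Scale both so that each nonzero entry of $y^*$ is at least one, and let $I^*$ be the support of $y^*$. By complementary slackness, $F_{I^*}$ is exactly the set of maximizers of $\mu^{*T}\bar Cx$ over $X$.

Lemma 2.1(2) gives $z^*\in\operatorname{conv}S$ with $\bar Cz^*\ge\bar Cx^*$, so $z^*\in F_{I^*}$. The equations $(Az)_i=b_i$, $i\in I^*$, are thus consistent on the $(k-1)$-dimensional space $\operatorname{aff}S$. Choose $I\subseteq I^*$ with $|I|\le k-1$ whose equations have the same solutions in that space. Then

$$F_I\cap\operatorname{aff}S\subseteq F_{I^*}\subseteq X_E(I),\tag{8}$$

where the last inclusion holds because $y^*\ge e_I$. In particular, $x^*\in K(\theta,\emptyset)\cap X_E(I)$.

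Now let $x\in K(\theta,\emptyset)\setminus X_E(I)$. By Lemma 2.1(2), some $z\in\operatorname{conv}S$ has $\bar Cz\ge\bar Cx$. Suppose that $\psi(x,z)=0$. Then $\bar Cz=\bar Cx$ and $z\in F_I$. By (8), $z$ maximizes $\mu^{*T}\bar C(\cdot)$ over $X$, and hence so does $x$. This gives $x\in F_{I^*}\subseteq X_E(I)$, a contradiction.

Consequently (6) holds. Theorem 2.2, with $\Phi\equiv s^0\in S$ and $W=\operatorname{aff}S-s^0$, now applies to every $K(\theta,J)$ disjoint from $X_E(I)$. This proves (B).

(3) Take $k=1+\dim W$ and $I=\emptyset$. If $z$ dominates $x$, then $\bar Cz>\bar Cx$, so (6) holds. By Theorem 2.2, every polytope in $K(\theta,\emptyset)$ that is disjoint from $X_E$ is $k$-refutable for $\emptyset$. Both (A) and (B) follow. Finally, the hypothesis always holds with $W=R^n$. □

REMARK 2.2. In part (3) one may take $\Phi$ to be the identity and $W$ to be the span of $\{g\mid Cg\ge0\}$. This case, in which $W$ is known, resembles bilevel linear programming with few lower-level variables [7]. In general, the algorithm is given none of $S$, $\Phi$, $W$, $\rho$ or $\kappa$.

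## 3. Implementation Issues

The points $x^0$ and $x^I$ are solutions of linear programs. The point $x^I$ is efficient exactly when it maximizes $e^TCz$ over $\{z\in X\mid Cz\ge Cx^I\}$. The number $\mathrm{UB}_k$ is obtained from $t_k$ by continued fractions. All of these computations take polynomial time [16]. It remains to treat the refutability test, which contains the unknown $\gamma$.

### 3.1. THE REFUTABILITY TEST

Consider a test of a nonempty $K(t,J)$ made in Iteration $k$. Equate coefficients in (3), add the normalization of $V$, split the free unknowns, and clear the denominator of $t$. The result is a system

$$(P+\gamma P')v=g,\qquad v\ge0,\tag{9}$$

with $s\le(n+1)N^k+1$ equations and $L^{O(1)}N^k$ unknowns. The entries of $P$, $P'$ and $g$ are integers of absolute value at most some $U=2^{O(L)}$. As in asymptotic linear programming [11], one small value of $\gamma$ decides the test.

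LEMMA 3.1. *Let $\Omega=s!\,(2U)^s$. System (9) is feasible for some $\gamma>0$ if and only if it is feasible for $\gamma=1/(2\Omega)$.*

*Proof.* If (3) holds for $\gamma$, it holds for every $\gamma'\in(0,\gamma)$ after adding $(\gamma-\gamma')\xi_0V$ to $R_0$. It therefore suffices to show that feasibility does not change on $(0,1/\Omega)$.

A feasible system (9) has a basic feasible solution. By Cramer's rule, feasibility thus depends only on the signs of the minors of $[P+\gamma P',\ g]$. Each minor is a polynomial in $\gamma$ with integer coefficients whose absolute values sum to at most $\Omega$. If it is not identically zero, its term of lowest degree outweighs all the others together when $0<\gamma<1/\Omega$. All the signs are therefore constant on this interval. □

### 3.2. THE RUNNING TIME

THEOREM 3.1. *For integer data, Iteration $k$ solves $O(L+(m+1)^k)$ linear programs and takes time $L^{O(k)}$. Hence an essential problem (P) is solved exactly in time $L^{O(\rho)}$, and so in time $L^{O(\kappa)}$.*

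*Proof.* Step $k.1$ makes $O(L)$ tests. Step $k.3$ examines at most $(m+1)^{k-1}$ sets $I$, and for each it makes $m$ tests and solves two further linear programs. A test consists of checking whether $K(t,J)$ is empty and, if it is not, solving (9) with $\gamma=1/(2\Omega)$. That system has encoding length $L^{O(k)}$, and linear programming takes polynomial time [16]. Theorem 2.4(2) completes the proof. □

The next theorem shows that the exponent has the right order, and that the best cuts themselves are hard to find. Its proof is in the Appendix.

THEOREM 3.2. (1) *Unless the Exponential Time Hypothesis fails, no algorithm that solves (P) runs in time $F(\kappa)L^{o(\kappa)}$ on essential instances, for any computable function $F$.*

(2) *It is NP-hard to decide whether an essential instance of (P) has $\kappa\le4$.*

## 4. An Example

Let $n=p\ge2$ and $X=[0,1]^n$, and write $x=(v,\alpha)$ with $v\in R^{n-1}$. Take $\langle d,x\rangle=\alpha$ and the criteria

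$$v_1-\alpha,\quad\dots,\quad v_{n-1}-\alpha,\quad-\langle e,v\rangle-\alpha.$$

The criteria sum to $-n\alpha$, and $(v,0)$ dominates $(v,\alpha)$ when $\alpha>0$. Thus $X_E=\{x\in X\mid\alpha=0\}$, $\theta=0$, and (P) is essential.

*Benson's algorithm.* Let $S$ be exact, and let $x=(v,0)$ be an extreme point of $X$. Lemma 2.1(2) gives $z\in\operatorname{conv}S$ with $\bar Cz\ge\bar Cx$. Since $x$ maximizes $e^T\bar C(\cdot)$, equality holds. The matrix $\bar C$ is nonsingular, so $z=x$, and since $x$ is extreme, $x\in S$. Hence $\kappa=2^{n-1}$, and every run of the algorithm in [2] takes at least $2^{n-1}$ iterations.

*The algorithm of Section 2.* The Initialization Step finds a point $x^0$ with $\alpha=0$. In Step 1.1, let $u_+$ and $u_-$ be the components of $u$ belonging to the constraints $\alpha\le1$ and $-\alpha\le0$. The last component of $H\xi$ is

$$(H\xi)_n=u_+-u_-+M(n\xi_0+\langle e,\nu\rangle).$$

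For $t>0$ and $\gamma=tMn$, we get

$$u_-\alpha-\gamma\xi_0=u_-(\alpha-t)+t\,(u_++M\langle e,\nu\rangle)-t\,(H\xi)_n.$$

Adding the terms $u_i(b-Ax)_i$ of the other constraints to both sides gives (3) for $K(t,\emptyset)$, with $V=1$. Thus $\mathrm{UB}_1=0$, and the algorithm stops in Step 1.2.

## 5. Concluding Remarks

For rational data and a bounded feasible region, the algorithm strengthens the finite termination theorem of [2] in four respects.

(1) The whole computation consists of finitely many linear programs, and it always returns an optimal extreme point.

(2) It takes at most $n+1$ iterations, in place of a bound given by the number of efficient extreme points.

(3) On essential problems, it takes no more iterations than the algorithm of [2] under any choice of cuts. It can take exponentially fewer.

(4) On essential problems with bounded $\rho$, and in particular with bounded $\kappa$, it runs in polynomial time for any number of variables and criteria.

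These guarantees are theoretical. The linear programs grow exponentially with $k$, and the value of $\gamma$ in Lemma 3.1 is very small. We have made no computational tests, and we do not claim that the algorithm is faster than enumeration on every instance.

## 6. Appendix: Proof of Theorem 3.2

In both constructions, $M$ is an admissible integer of polynomial bit length with $M\ge3p$.

*Proof of part* (1). Chen, Huang, Kanj and Xia [6] proved that, unless the Exponential Time Hypothesis fails, no algorithm decides whether a graph on $\ell$ vertices has a clique of size $k$ in time $F(k)\ell^{o(k)}$.

Given a graph and $k\ge2$, use variables $\alpha$, $w_j$ and $v_{ja}$, where $j=1,\dots,k$ and $a$ runs over the vertices. Define $X$ by

$$0\le\alpha\le1,\qquad w\ge0,\qquad2\sum_jw_j=(2k-1)(1-\alpha),\qquad0\le v_{ja}\le\alpha,$$

together with $v_{ia}+v_{ja'}\le\alpha$ whenever $i\ne j$ and the vertices $a,a'$ are equal or nonadjacent. The criteria are $v_{ja}+w_j$ for all $j$ and $a$, and $\langle d,x\rangle=\alpha$.

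*Case 1. There is a clique $a_1,\dots,a_k$.* The sum $\sum_j(v_{ja_j}+w_j)$ is at most $k\alpha+(k-\frac12)(1-\alpha)$. It attains the value $k$ on $X$, and does so only where $\alpha=1$. The maximizers of a nonnegative combination of the criteria include an efficient point, so $\theta=1$.

*Case 2. There is no clique of size $k$.* Among any $k$ vertices, two are equal or nonadjacent, so $\sum_j\max_av_{ja}\le(k-1)\alpha$. If $\alpha>0$, it follows that

$$\sum_j\Big(w_j+\max_av_{ja}\Big)<k-\tfrac12.$$

Some point of the face $\{x\in X\mid\alpha=0\}$ is then strictly better in every criterion. This face is a simplex with $k$ vertices, and its vertex set $S$ therefore satisfies $\theta(S)\le0$. Hence $\theta=0$, the problem is essential, and $\kappa\le k$.

Suppose that an algorithm as in part (1) exists. We may take its time bound to be nondecreasing in $\kappa$. Run it for $F(k)L^{o(k)}$ steps. It returns the value zero within this time if and only if Case 2 holds. Since $L$ is polynomial in the size of the graph, this contradicts [6]. □

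*Proof of part* (2). Deciding whether a graph is 3-colorable is NP-hard [9]. Adding a vertex $a^*$ adjacent to all others, we see that it is NP-hard to decide whether a graph with such a vertex has chromatic number $\chi\le4$. Given such a graph on $p$ vertices, we construct an essential instance with $\kappa=\chi$.

Use nonnegative variables $\alpha,\beta\in R$ and $v,w\in R^p$, subject to

$$\alpha+\beta+\langle e,w\rangle=1,\qquad v\le\beta e,\qquad v_a+v_{a'}\le\beta\ \text{ for each edge }aa'.$$

Let $Cx=v+w-\alpha e$ and $\langle d,x\rangle=\alpha-\beta$. On $X$ we have $Cx\le e$ and

$$(Cx)_a+(Cx)_{a'}\le1\qquad\text{for each edge }aa'.\tag{10}$$

Let $x^a$ be the point with $w_a=1$ and all other variables zero. By (10), $x^{a^*}$ is efficient, so $\theta\ge0$.

Take a coloring with $\chi$ colors. For each color class, put into $S$ the point with $\beta=1$ and with $v$ equal to the indicator vector of the class. If $x\in X$ and $\langle d,x\rangle>0$, then $\alpha>\beta$, so $Cx<w$. Since $\langle e,w\rangle\le1$, some $z\in\operatorname{conv}S$ has $Cz\ge w>Cx$. Thus $\theta(S)\le0$. It follows that $\theta=0$, the problem is essential, and $\kappa\le\chi$.

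Conversely, let $S$ be exact and let $a$ be a vertex. Lemma 2.1(2) gives $z\in\operatorname{conv}S$ with $\bar Cz\ge\bar Cx^a$. Row $a$ of this inequality, together with $Cz\le e$, yields

$$(Cz)_a\ge1-\frac{p-1}{M-p}>\frac12.$$

Hence some $s\in S$ has $(Cs)_a>\frac12$. Assign $a$ the color $s$. By (10), adjacent vertices receive different colors, so $\chi\le|S|$. □
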